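# Average-Case and Smoothed Analysis of the Hartigan–Wong Method on the Line

Claude

*Autonomous unpublished manuscript*

**Abstract.** Manthey and van Rhijn constructed a point set on the line on which the Hartigan–Wong method for $k$-means clustering can take exponentially many iterations. We ask how rare such point sets are, and find that they are typical. If $n$ uniformly random points on the line are paired at random into $n/2$ clusters, then with high probability the method can take $2^{\Omega(n^{1/3})}$ iterations. Moreover, Gaussian noise of standard deviation $\sigma$ creates an improving sequence of length $2^{\Omega(\min\{\sqrt k,\,(\sigma n)^{1/3}\})}$ in *every* instance on the line. On the other hand, if the points are examined in a fixed cyclic order, then the smoothed running time on the line is polynomial in $n$ and $1/\sigma$ for all $k$.

## 1 Introduction

The $k$-means problem asks for a partition of $n$ points in $\mathbb R^d$ into $k$ clusters that minimizes the total squared distance from the points to their cluster centers. In practice it is attacked by local search, most often by Lloyd's method [7]. That method needs exponentially many iterations on some planar instances [14], but such instances are fragile. After a small Gaussian perturbation, the expected number of iterations is polynomial. This was shown first on the line [11] and then in every dimension [1].

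The Hartigan–Wong method [4] instead moves one point at a time to another cluster, provided that the objective decreases. A *pivot rule* selects the move when several are available. The method escapes from many of Lloyd's local optima [13], especially in high dimensions [6], and Telgarsky and Vattani [13] conjectured that its smoothed complexity is polynomial as well.

Manthey and van Rhijn [10] proved two results on its running time. First, they gave an instance on the line, with $k\approx n/2$, that admits an improving sequence of length $2^{\Omega(n)}$. Second, they bounded the smoothed running time by $k^{12kd}\cdot\operatorname{poly}(n,k,d,1/\sigma)$ for every pivot rule, and suggested that the factor $k^{O(kd)}$ is an artifact of the proof. Later, finding a local optimum was shown to be PLS-hard in unbounded dimension [9].

The two results of [10] do not meet, since the smoothed bound gives nothing for $k\approx n/2$. Their worst-case instance also looks very special: its gadgets grow geometrically, and its coordinates were found by integer programming. This raises a question that appears not to have been considered. *How rare are the point sets on the line that admit exponentially long improving sequences?*

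We show that they are not rare at all. Throughout, *perturbing* a set means adding independent Gaussian noise with mean $0$ and standard deviation $\sigma$ to each point. We assume $\sigma\le1$, since larger values reduce to $\sigma=1$ by scaling.

**Theorem 1.** *There are constants $c,L_0>0$ with the following property. Let $\mathcal X$ be obtained by perturbing an arbitrary set $\mathcal Y\subseteq[0,1]$ of $n$ points. Let $k\le n/2$, and suppose that $L=\min\{\sqrt k,(\sigma n)^{1/3}\}\ge L_0$. Then, with probability at least $1-2^{-cL}$, there is a partition of $\mathcal X$ into $k$ clusters from which the Hartigan–Wong method can take $2^{cL}$ iterations.*

Hence no polynomial smoothed bound holds for all pivot rules, even for $d=1$. Any such bound of the form $f(k)\cdot\operatorname{poly}(n,1/\sigma)$ must have $f(k)=2^{\Omega(\sqrt k)}$.

Since $\mathcal Y$ is arbitrary, the noise can be the cause of the long sequences. On the equally spaced set $\{1/n,2/n,\dots,1\}$, every iteration gains at least $n^{-6}$, so no execution exceeds $n^7$ iterations. Perturbing this set produces executions of exponential length.

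The initial clustering need not be adversarial either.

**Theorem 2.** *Let $X_1,\dots,X_n$ be independent and uniform in $[0,1]$, with $n=2k$. Start from the clusters $\{X_1,X_2\},\dots,\{X_{n-1},X_n\}$. With probability $1-2^{-\Omega(n^{1/3})}$, the Hartigan–Wong method can take $2^{\Omega(n^{1/3})}$ iterations.*

As in the lower bound of [10], these theorems use a specially chosen pivot rule. Our last result shows that this is unavoidable. A *sweep* examines the points in an order fixed before the perturbation. If the examined point has an improving move, then one such move is made, to any improving target. The *cyclic rule* repeats sweeps until no point moves.

**Theorem 3.** *Let $\mathcal X$ be obtained by perturbing a set $\mathcal Y\subseteq[0,1]$ of $n$ points, and let $k$ be arbitrary. The maximum number of iterations under the cyclic rule, over all initial clusterings and all choices of targets, has expectation at most $\operatorname{poly}(n,1/\sigma)$.*

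On the line, the conjecture of Telgarsky and Vattani is therefore true for the cyclic rule and false for arbitrary pivot rules.

The closest precedent for our lower bounds is due to Michel and Scott [12]. They constructed graphs on which 3-FLIP for Max-Cut can take $2^{\Omega(\sqrt n)}$ steps, with random weights and a random initial cut. We borrow their idea of tuning gains to exponential precision through Lueker's theorem on random subset sums [8]. Their counter relies on a designed graph and on moving three vertices at once. Here there is no structure to design, only one point moves at a time, and a cluster center provides just one real parameter. The gadgets of Section 3 overcome these restrictions.

## 2 Preliminaries and Notation

For a nonempty finite set $S\subseteq\mathbb R$, let $\operatorname{cm}(S)$ be its mean and let $\Phi(S)=\sum_{u\in S}(u-\operatorname{cm}(S))^2$. The *potential* of a clustering is the sum of $\Phi$ over its clusters. The *gain* of a move is the decrease in potential, and an *iteration* is a move of positive gain. Moving the only point of a cluster never has positive gain, so clusters remain nonempty.

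**Lemma 4** (Telgarsky and Vattani [13]). *If $S\neq\emptyset$ and $x\notin S$, then*
$$\Phi(S\cup\{x\})-\Phi(S)=\frac{|S|}{|S|+1}\,(x-\operatorname{cm}(S))^2 .$$

Put $\omega_s=\sqrt{s(s+1)}$. We call the square root of the quantity in Lemma 4 the *level* of $x$ with respect to $S$:
$$\lambda(x,S)=\frac1{\omega_{|S|}}\Big|\sum_{u\in S}(x-u)\Big| .$$
When $x$ moves from $S\cup\{x\}$ to $T$, it *leaves* at level $\lambda(x,S)$ and *enters* at level $\lambda(x,T)$. The gain is $\lambda(x,S)^2-\lambda(x,T)^2$. Thus the move is improving if and only if its *drop* $\lambda(x,S)-\lambda(x,T)$ is positive. This condition is invariant under translating and scaling the instance.

We will use the elementary facts
$$\omega_s=\big(1+O(s^{-2})\big)\big(s+\tfrac12\big),\qquad \omega_{2s}\le2\omega_s,\qquad \omega_{s+1}^2-\omega_s^2=2(s+1).\tag{1}$$
All constants hidden in asymptotic notation are absolute.

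## 3 Exponential Lower Bound

Fix a sufficiently large integer $W$ and put $\mu=2^{-W/8}$. Each cluster in our construction has a *core* of $W$ points that never move. All other points of the construction are *mobile*. Levels depend on a core only through its sum. We first treat these sums as real numbers that we may choose freely, and afterwards approximate them using the random points.

The level of a point falls whenever that point moves, but it can rise when other points enter or leave its cluster. We exploit this with two devices. A *lever* lets the descent of one point lift another. It works only near levels dictated by the distance between the two points, so two levers that share a random point do not fit together. A *shifter* repairs the mismatch by carrying a point to a prescribed nearby level and back. By alternating the two devices we obtain a chain in which, as in [10, 14], each gadget runs its predecessor twice.

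### 3.1 Gadgets

A *shelf* for $x$ at level $\ell>0$ is a cluster with core sum $Wx-\ell\omega_W$ that no other mobile point ever enters. The point $x$ enters and leaves it at level $\ell$.

A *gadget for $(x,\ell,h)$* consists of:

- a set of mobile points that includes $x$;
- a set of clusters that includes a *top shelf* for $x$ at level $\ell+h$ and a *bottom shelf* for $x$ at level $\ell-h$;
- an initial placement of the mobile points, with $x$ on the top shelf;
- a sequence of moves, called the *run*, each with drop at least $\mu$.

The run must end with $x$ on the bottom shelf and every other mobile point back in its initial cluster.

**Levers.** Abbreviate $\omega=\omega_W$ and $\omega'=\omega_{W+1}$, and define
$$a(\delta)=\frac{\delta(\omega'+\omega)}{2(W+1)},\qquad b(\delta)=\frac{\delta(\omega'-\omega)}{2(W+1)}=\frac{\delta}{\omega'+\omega}.$$
Let $y<x$, and write $\delta=x-y$, $a=a(\delta)$ and $b=b(\delta)$. For $0<\tau<\delta/2$, the *lever on $x$ and $y$ with parameter $\tau$* is a cluster with core sum $Wy-b\omega-\tau$.

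**Lemma 5.** *The levels of $x$ and $y$ in the lever are as follows.*

| Point | Other point absent | Other point present |
|---|---|---|
| $y$ | $b+\tau/\omega$ | $b-\tau/\omega'$ |
| $x$ | $a+\tau/\omega$ | $a+\tau/\omega'$ |

*Proof.* The sum of $y-u$ over the core points $u$ is $g=b\omega+\tau$. Since $\delta=b\omega+b\omega'$, we have $g-\delta=\tau-b\omega'<0$. The levels of $y$ are $g/\omega$ and $|g-\delta|/\omega'$, which gives the first row. The levels of $x$ are
$$\frac{g+W\delta}{\omega}=b+\frac{\delta\omega}{W+1}+\frac\tau\omega
\qquad\text{and}\qquad
\frac{g+(W+1)\delta}{\omega'}=-b+\frac{\delta\omega'}{W+1}+\frac{\tau}{\omega'} .$$
The second row follows from $a-b=\delta\omega/(W+1)$ and $a+b=\delta\omega'/(W+1)$. ∎

For $p\in\{x,y\}$, write the two levels of $p$ as $\ell_p\pm r_p$. The higher one applies when the other point is absent, and
$$r_y=\frac\tau2\Big(\frac1\omega+\frac1{\omega'}\Big),\qquad r_x=\frac\tau2\Big(\frac1\omega-\frac1{\omega'}\Big).\tag{2}$$
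Either of the two points can lift the other.

**Lemma 6.** *Let $\{p,q\}=\{x,y\}$, and suppose that $r_p,r_q\ge2\mu$ and $\ell_p>2r_p$. Let $G$ be a gadget for $(q,\ell_q,r_q/2)$ that does not use $p$. Then there is a gadget for $(p,\ell_p,2r_p)$ with three more clusters than $G$ and a longer run.*

*Proof.* Add the lever and two shelves for $p$ at levels $\ell_p\pm2r_p$. Initially $p$ is on its top shelf, $q$ is on the *bottom* shelf of $G$, and the other points are placed as in $G$. The run is as follows.

1. Move $p$ to the lever. It enters at level $\ell_p+r_p$.
2. Move $q$ to the lever. It enters at level $\ell_q-r_q$.
3. Move $p$ to its bottom shelf. It leaves at level $\ell_p-r_p$.
4. Move $q$ to the top shelf of $G$. It leaves at level $\ell_q+r_q$.
5. Perform the run of $G$.

The first four drops are $r_p$, $r_q/2$, $r_p$ and $r_q/2$. At the end, all points except $p$ are where they started. ∎

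**Shifters.** For a point $x$ and a level $\ell>0$, put $e=\ell\omega_W/(W+\frac12)$. The *window* of $(x,\ell)$ is the interval
$$\Big[x-e-\frac e{16W},\ x-e+\frac e{16W}\Big].$$
A *crew for $(x,\ell,\ell')$* is a set $Z$ of $W$ points in this window such that
$$\Big|\ell\omega_W+\sum_{z\in Z}(x-z)-\ell'\omega_{2W}\Big|\le\mu .\tag{3}$$

By (3), the arrival of the crew changes the level of $x$ from $\ell$ to almost exactly $\ell'$. The window is placed so that the cluster center passes over the crew whenever $x$ enters or leaves. This will allow every crew member to make a round trip using only improving moves.

**Lemma 7.** *Let $G$ be a gadget for $(x,\ell',h)$, and let $\mu\le h\le \ell/(100W)$. Let $Z$ be a crew for $(x,\ell,\ell')$ that is disjoint from the mobile points of $G$. With $2W+2$ new clusters, $x$ can be taken from a shelf at level $\ell+8h$ to a shelf at level $\ell-8h$ by a sequence of moves with drops at least $\mu$. This sequence contains the run of $G$ and returns all other mobile points to their initial clusters.*

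*Proof.* Write $Z=\{z_1,\dots,z_W\}$ and $e_i=x-z_i$. Put
$$\rho=3h\omega_{2W}\le 6h\omega_W\le\frac{6(W+\frac12)}{100W}\,e<\frac e4 .$$
Create two clusters $A^+$ and $A^-$, where $A^\pm$ has core sum $Wx-\ell\omega_W\mp\rho$.

The level of $x$ in $A^\pm$ is $\ell\pm\rho/\omega_W$ if no crew member is present, and $\rho/\omega_W\le6h$. If the whole crew is present, then by (3) the level of $x$ is within $h$ of $\ell'\pm3h$.

Next we compute the levels of $z_i$. Since $\ell\omega_W=(W+\frac12)e$, the sum of $z_i-u$ over the core of $A^\pm$ and the points $z_1,\dots,z_{i-1}$ equals $g_i\pm\rho$, where
$$g_i=\frac e2+W(e-e_i)+\sum_{j<i}(e_j-e_i).$$
The crew lies in the window, so $|g_i-e/2|\le e/16+e/8$. As $|e_i-e|\le e/16$, both $g_i$ and $g_i'=e_i-g_i$ lie in $[e/4,e]$. In particular, both exceed $\rho$. When the other crew members in $A^\pm$ are exactly $z_1,\dots,z_{i-1}$, the level of $z_i$ is therefore
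$$\frac{g_i\pm\rho}{\omega_{W+i-1}}\ \text{ if $x$ is absent},\qquad \frac{g_i'\mp\rho}{\omega_{W+i}}\ \text{ if $x$ is present}.\tag{4}$$

Give $z_i$ a *home shelf* at level $g_i'/\omega_{W+i}$, where it starts, and an *away shelf* at level $g_i/\omega_{W+i-1}$. Now perform the following moves.

1. Move $x$ to $A^+$. It enters at level at most $\ell+6h$.
2. Move $z_1,\dots,z_W$, in this order, to $A^+$.
3. Move $x$ to the top shelf of $G$. It leaves at level at least $\ell'+2h$.
4. Move $z_W,\dots,z_1$ to their away shelves.
5. Move $z_1,\dots,z_W$ to $A^-$.
6. Perform the run of $G$.
7. Move $x$ to $A^-$. It enters at level at most $\ell'-2h$.
8. Move $z_W,\dots,z_1$ to their home shelves.
9. Move $x$ to the shelf at level $\ell-8h$. It leaves at level at least $\ell-6h$.

The moves in steps 1, 3, 7 and 9 have drop at least $h$. The point $x$ is present in the relevant cluster during steps 2 and 8, and absent during steps 4 and 5. By (4), every move in these four steps has drop at least $\rho/\omega_{2W}=3h$. ∎

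We call the crew together with its $2W+2$ clusters a *shifter*. Since a shifter restores $G$, two shifters can use the same copy of $G$.

**Lemma 8.** *Let $G$ be a gadget for $(x,\ell',h)$, and let $\mu\le h\le(\ell-8h)/(100W)$. Suppose we have crews for $(x,\ell+8h,\ell')$ and $(x,\ell-8h,\ell')$ that are disjoint from each other and from the mobile points of $G$. Then there is a gadget for $(x,\ell,16h)$ with $4W+7$ more clusters than $G$ and a run at least twice as long.*

*Proof.* Add shelves for $x$ at levels $\ell+16h$, $\ell$ and $\ell-16h$. Use Lemma 7 to take $x$ from the first to the second, and again to take it from the second to the third. ∎

### 3.2 Random Subset Sums

Both cores and crews are sets of prescribed size with a nearly prescribed sum. We need the following variant of Lueker's theorem [8]. Because the size is prescribed, we include a proof, which adapts the volume-growth argument of [2, 8].

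**Lemma 9.** *Let $t$ be a sufficiently large integer, and fix $s$ with $|s|\le t/4$. Among $100t$ independent uniform points in $[-\frac12,\frac12]$, with probability $1-2^{-\Omega(t)}$ there are $t$ points whose sum is within $\eta=2^{-t/4}$ of $s$.*

*Proof.* Let $I=[-\frac14,\frac14]$. We reveal the points in three phases.

In the first phase we maintain an integer $j$ and a set $U\subseteq I$ of measure $v\ge2^j\eta$. Every element of $U$ will be within $\eta$ of a sum of exactly $j$ distinct revealed points. Start with $j=0$ and $U=[0,\eta]$.

While $v\le1/12$, reveal twelve new points $X_1,\dots,X_{12}$ and let $U'=I\cap\bigcup_i(U+X_i)$. For $z\in I$ we have $z-U\subseteq[-\frac12,\frac12]$, so
$$\mathbb P(z\in U')=1-(1-v)^{12}\ge6v .$$
The measure of $U'$ thus has expectation at least $3v$. It never exceeds $12v$, so it is at least $2v$ with probability at least $1/12$. In that case we replace $(U,j)$ by $(U',j+1)$, and otherwise we keep $(U,j)$. Since $2^j\eta\le\frac12$, we always have $j\le t/4-1$. By a Chernoff bound, the phase ends within $6t$ rounds with probability $1-2^{-\Omega(t)}$.

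In the second phase we select $t'=t-j-1\ge3t/4$ new points. Let $w=s/t'$, so that $|w|\le1/3$. If the sum of $X-w$ over the points selected so far is nonnegative, we select the next revealed point that lies in $[w-\frac18,w]$. Otherwise we select the next one in $[w,w+\frac18]$. This keeps the sum in $[-\frac18,\frac18]$. With probability $1-2^{-\Omega(t)}$, revealing $16t$ points suffices. Let $z$ be $s$ minus the sum of the selected points. Then $z\in I$.

Finally, reveal $t$ more points. Except with probability at most $(11/12)^t$, one of them satisfies $z-X\in U$. This point, the $t'$ selected points and the $j$ points that approximate $z-X$ form the required set. ∎

### 3.3 Formal Construction

We now assemble the gadgets from random points. For the sake of Theorem 2, each cluster may come with up to two points already in it.

**Lemma 10.** *There is a constant $C$ with the following property. Fix $W^2$ disjoint subsets of $[-\frac12,\frac12]$, called seeds, each with at most two points. Draw $CW^3$ independent uniform points from $[-\frac12,\frac12]$. With probability $1-2^{-\Omega(W)}$, some of the seeds can be extended by random points to disjoint clusters that admit an improving sequence of length $2^{\Omega(W)}$.*

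*Proof.* Let $m=\lfloor W/50\rfloor$. We split the random points into pools in advance and reveal the pools one after another.

**The chain.** Put $o_i=0$ for even $i$ and $o_i=\frac14$ for odd $i$. From a pool of $W^3$ points, choose
$$p_i\in\big[o_i+2iW^{-2},\ o_i+(2i+1)W^{-2}\big],\qquad 0\le i\le m .$$
This fails with probability at most $(m+1)\exp(-W)$. We have $p_i=o_i+O(1/W)$ and $|p_i-p_{i-1}|=\frac14+O(W^{-2})$.

For $1\le i\le m$, consider the lever on $p_{i-1}$ and $p_i$ with parameter $\tau_i=64^{i-m}W^{-2}$. Denote the levels of $p_{i-1}$ in this lever by $\ell_{i-1}\pm r_{i-1}$, and those of $p_i$ by $\ell_i'\pm r_i'$. For $1\le i<m$, the point $p_i$ is either the left point of both its levers or the right point of both. Hence (2) gives
$$r_i=64\,r_i' .$$
Also by (2), all $r_i$ and $r_i'$ are $O(W^{-3})$ and $\Omega(64^{-m}W^{-4})$. Since $64^{-m}\ge2^{-0.12W}$, they are at least $2\mu$.

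Let $\beta_i=b(\frac14)=\Theta(1/W)$ for even $i$, and let $\beta_i=a(\frac14)=\frac14+O(W^{-2})$ for odd $i$. Lemma 5 shows that
$$\text{every number within $O(W^{-3})$ of $\ell_i$ or $\ell_i'$ equals }\big(1+O(W^{-2})\big)\beta_i .\tag{5}$$

We construct gadgets $G_i$ for $(p_i,\ell_i,r_i/2)$, where $0\le i<m$. The gadget $G_0$ has two shelves and a run of one move. Given $G_{i-1}$, Lemma 6 yields a gadget for $(p_i,\ell_i',h_i)$ with $h_i=2r_i'$. Lemma 8 turns this into a gadget for $(p_i,\ell_i,16h_i)$, which serves as $G_i$ because $16h_i=r_i/2$. The hypothesis $h_i\le(\ell_i-8h_i)/(100W)$ holds, as its left side is $O(W^{-3})$ and its right side is $\Omega(W^{-2})$.

Provided that the crews exist, $G_{m-1}$ has a run of length at least $2^{m-1}$ and uses $2+(m-1)(4W+10)\le W^2$ clusters.

**The crews.** For $1\le i<m$ we need crews for $(p_i,\ell_i\pm8h_i,\ell_i')$. By (1) and (5), the corresponding values of $e$ are $(1+O(W^{-2}))\beta_i$. In particular, all windows lie within $O(1/W)$ of $0$.

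For odd $i$, the windows have length $\Theta(1/W)$. We give each of them its own pool of $C'W^2$ points.

For even $i$, the windows have length $\Theta(W^{-2})$ and lie within distance $W^{-2}$ of $p_i-b(\frac14)$. The points with even index are at least $3W^{-2}$ apart, so windows for different even $i$ are disjoint. We use two pools of $C'W^3$ points for all even $i$ together, one for each sign in $\ell_i\pm8h_i$.

For a large enough constant $C'$, each window receives at least $100W$ points of its pool with probability $1-2^{-\Omega(W)}$. Conditioned on which points these are, they are independent and uniform in the window. Write such a point as $z=p_i-e-\frac e{8W}\zeta$, so that $\zeta$ is uniform in $[-\frac12,\frac12]$. Since $e/(8W)\le1$, condition (3) holds if $W$ of the values $\zeta$ have a sum within $\mu$ of
$$\frac{8W}e\Big(\ell_i'\,\omega_{2W}-\big(2W+\tfrac12\big)e\Big)=8W\big(2W+\tfrac12\big)\cdot O(W^{-2})=O(1).$$
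Lemma 9 provides such values. The resulting crews are pairwise disjoint.

**The cores.** All core sums are now determined. Each has the form $Wz-\lambda\omega_W$, where $z$ is a mobile point and $\lambda$ is its level when it is alone with that core. Here we take $z=x$ for the clusters $A^\pm$, and $z=y$ for a lever. If $z=p_i$ with $i$ odd, then $z$ and $\lambda$ are both $\frac14+O(1/W)$. In all other cases both are $O(1/W)$. Every core sum is therefore $O(1)$.

Assign to each cluster its own seed $S$ and a fresh pool of $100W$ points. Lemma 9, with $t=W-|S|$, extends $S$ to a set of $W$ points whose sum is within $2^{-(W-2)/4}<\mu/2$ of the prescribed core sum. Using these sets as cores changes every level by less than $\mu/2$. Thus every move in the run of $G_{m-1}$ keeps a positive drop.

The pools contain $O(W^3)$ points in total. There are $O(W^2)$ failure events, each of probability $2^{-\Omega(W)}$. ∎

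*Proof of Theorem 1.* Some interval $J$ of length $\sigma$ contains at least $\sigma n/2$ points of $\mathcal Y$. After the perturbation, each of these points has density at least $\exp(-\frac12)/(\sigma\sqrt{2\pi})\ge1/(5\sigma)$ throughout $J$. Its distribution is thus a mixture in which the uniform distribution on $J$ has weight $1/5$. With probability $1-2^{-\Omega(\sigma n)}$, at least $\sigma n/20$ points are drawn from this component. We condition on which points these are, and map $J$ affinely onto $[-\frac12,\frac12]$.

Choose $W=\Theta(L)$ with $CW^3\le\sigma n/20$ and $W^2<k$, and apply Lemma 10 with empty seeds. This uses fewer than $k$ clusters and at most $n/20$ points. At least $k$ points remain, and we distribute them over the remaining clusters so that none is empty. ∎

*Proof of Theorem 2.* Let $J=[\frac34,1]$. Call an initial cluster $\{X_{2i-1},X_{2i}\}$ a *seed* if both points lie in $J$. Call it a *donor* if $X_{2i-1}\le\frac14$ and $X_{2i}\in J$. With probability $1-2^{-\Omega(n)}$, there are $\Omega(n)$ clusters of each kind. Condition on the kind of every cluster and on the positions of the seeds. The right-hand points of the donors are then independent and uniform in $J$.

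Apply Lemma 10 to these points, after rescaling $J$, with $W=\Theta(n^{1/3})$. It remains to reach the clusters of that lemma by improving moves. The right-hand point of a donor leaves at level at least $\frac1{2\sqrt2}$. It enters any cluster contained in $J$ at level at most $\frac14$. We can therefore move the required points from their donors to the seeds one by one. ∎

## 4 Smoothed Analysis of the Cyclic Rule

The lower bound depends on cores that are chosen from exponentially many subsets and then never examined. A sweep does examine them. A point that stays in its cluster must lie in that cluster's Voronoi cell when its turn comes, and on the line this leaves only $n^{O(r)}$ possibilities for a sweep with $r$ moves. We show that each possibility is unlikely to have only small gains.

Counting clusterings through Voronoi cells goes back to Inaba, Katoh and Imai [5]. Our records play a role similar to the transition blueprints of [1]. Treating the moving points in order, given the initial centers, is taken from [10], which follows Etscheid and Röglin [3]. Unlike [10], we do not guess the initial centers on a grid. We use them as additional random variables.

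### 4.1 Technical Preliminaries

Assume $n\ge2$, and number the points $X_1,\dots,X_n$ in the order in which a sweep examines them. Let $\mathcal B$ be the event that $|X_j|\le2n$ for all $j$. It fails with probability at most
$$2n\exp\big(-(2n-1)^2/2\big)\le n^{-n}.$$
Under $\mathcal B$, every clustering has potential at most $4n^3$.

Almost surely, distinct nonempty subsets of $\mathcal X$ have distinct means, and we assume this from now on. The *cell* of a cluster is the open interval of reals that are strictly closer to its center than to any other center.

**Lemma 11.** *A point that has no improving move lies in the cell of its cluster.*

*Proof.* Let $x\in A$. The claim is clear if $|A|=1$. Otherwise, Lemma 4 shows that every other cluster $B$ satisfies
$$\frac{|A|}{|A|-1}(x-\operatorname{cm}(A))^2=\lambda(x,A\setminus\{x\})^2\le\frac{|B|}{|B|+1}(x-\operatorname{cm}(B))^2 .$$
The two centers differ, so $|x-\operatorname{cm}(A)|<|x-\operatorname{cm}(B)|$. ∎

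### 4.2 Counting Sweeps

Consider a sweep with $r\ge1$ moves, starting from any clustering. Each point moves at most once in it. A cluster is *active* if it is the source or target of a move. The *record* of the sweep lists the index, source and target of each move, and the indices of the initial members of each active cluster.

We give each active cluster a *representative* among its initial members. If some initial member does not move, the representative is the one of smallest index that does not move. Otherwise it is the initial member that leaves last. The *key set* of the record consists of the indices of all moving points and all representatives. It has at most $3r$ elements.

**Lemma 12.** *Fix $r$, a set $P$ of at most $3r$ indices, and the values $X_j$ for $j\notin P$. There is a family of at most $n^{40r}$ records, depending only on these data, that contains the record of every sweep with $r$ moves and key set $P$.*

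*Proof.* The *trace* of a cell is the set of indices $j\notin P$ for which $X_j$ lies in the cell. Cells are intervals, so there are at most $n^2$ possible traces.

A cell depends only on its own center and the two neighboring centers. One move can therefore change at most ten cells: those of the source and the target, and those of their old and new neighbors. We encode a sweep by the following data.

- The moves: at most $n^{3r}$ choices.
- The initial cluster of each index in $P$: at most $n^{3r}$ choices.
- The initial trace of each active cluster: at most $n^{4r}$ choices.
- For each move, ten clusters, with repetitions allowed, that include all those whose cells change, together with their new traces: at most $n^{30r}$ choices.

Let $j\notin P$. The indices of the moving points tell us which moves precede the examination of $X_j$. Hence the code determines the traces of all active clusters at that time. Since $X_j$ does not move, Lemma 11 shows that it belongs to an active cluster if and only if $j$ lies in that cluster's trace at that time. The code thus determines the record. ∎

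### 4.3 Analyzing Sweeps

A record determines the gain of each of its moves as a function of the points.

**Lemma 13.** *Fix a record with $r$ moves and key set $P$, and condition on the values $X_j$ for $j\notin P$. For $0<\epsilon\le1$, the probability that $\mathcal B$ holds and all $r$ gains lie in $(0,\epsilon]$ is at most*
$$2^r\Big(\frac{4n^2}\sigma\Big)^{3r}\cdot\min\Big\{\epsilon^{r/6},\ \epsilon\Big(1+\ln\frac{64n^2}\epsilon\Big)\Big\}.$$

*Proof.* For each active cluster $A$, replace the coordinate of its representative by the sum $S_A$ of the initial members of $A$. This is an affine change of the variables $(X_j)_{j\in P}$ with determinant $1$. The new vector $\xi$ consists of the sums $S_A$ and the moving points that are not representatives. Its density is at most $\sigma^{-|P|}$, and under $\mathcal B$ it lies in a cube of side $4n^2$. It suffices to bound the volume of the relevant part of this cube.

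Let $x_1,\dots,x_r$ be the moving points in order. Just before move $i$, let the source have size $s+1$ and sum $\Sigma$, and let the target have size $t$ and sum $\Sigma'$. The gain is $u_i^2-v_i^2$, where
$$u_i=\frac{(s+1)x_i-\Sigma}{\omega_s},\qquad v_i=\frac{tx_i-\Sigma'}{\omega_t}.$$
If this gain lies in $(0,\epsilon]$, then $F_i=u_i\pm v_i$ satisfies $|F_i|\le\sqrt\epsilon$ for one of the two signs. We fix all these signs, at the cost of a factor $2^r$.

The current sum of a cluster $A$ is $S_A$, plus the points that have entered, minus the points that have left. If the representative of $A$ moves, then it equals $S_A$ minus the other initial members of $A$. Those members moved earlier and are not representatives. Consequently, $F_i$ is a linear form in $\xi$ that involves only

- the non-representatives among $x_1,\dots,x_i$, and
- the sums $S_A$ of clusters that take part in one of the first $i$ moves.

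Call move $i$ *fresh* if some coordinate of $\xi$ is absent from $F_1,\dots,F_{i-1}$ and has a coefficient of absolute value at least $1/(2n)$ in $F_i$. This happens in two situations.

First, suppose $x_i$ is not a representative. Then $x_i$ does not occur in $\Sigma$ or $\Sigma'$ when these are written in terms of $\xi$. Its coefficient in $F_i$ is at least
$$\frac{s+1}{\omega_s}-\frac t{\omega_t}\ge1-\sqrt{\frac t{t+1}}\ge\frac1{2n}.$$
Second, suppose move $i$ is the first in which a cluster $A$ takes part. Then $x_i$ is not the representative of $A$, because a source has at least two members. So $S_A$ occurs in $F_i$ only through the current sum of $A$, with coefficient $\pm1/\omega_s$ or $\pm1/\omega_t$. Both have absolute value at least $1/n$.

If $k'$ clusters are active, the number $f$ of fresh moves therefore satisfies
$$f\ge\max\{r-k',\,k'/2\}\ge r/3 .$$
Choose a witnessing coordinate for each fresh move, and integrate over these coordinates starting from the last. Each is confined to an interval of length at most $4n\sqrt\epsilon$. The volume is thus at most $(4n^2)^{|P|}\epsilon^{f/2}$, which gives the first bound.

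For the second bound we use only the first move, from $A$ to $B$ say. With the other coordinates fixed, the map $(S_A,S_B)\mapsto(u_1,v_1)$ has Jacobian at least $n^{-2}$ in absolute value. Under $\mathcal B$ we have $|u_1|,|v_1|\le4n$. Passing to the coordinates $u_1-v_1$ and $u_1+v_1$ shows that the part of this square with $0<u_1^2-v_1^2\le\epsilon$ has area at most $\epsilon(1+\ln(64n^2/\epsilon))$. This gives the second bound. ∎

*Proof of Theorem 3.* Let $\Delta_{\min}$ be the smallest total gain of any sweep with at least one move, from any clustering. Put $Q=128\,n^{49}/\sigma^3$. For each $r$ there are at most $n^{3r}$ possible key sets. Lemmas 12 and 13 give, for $0<\epsilon\le1$,
$$\mathbb P(\mathcal B,\ \Delta_{\min}\le\epsilon)\le\sum_{r=1}^5Q^r\epsilon\Big(1+\ln\frac{64n^2}\epsilon\Big)+\sum_{r=6}^n\big(Q\epsilon^{1/6}\big)^r .$$
If $Q\epsilon^{1/6}\le\frac12$, the right side is $O(Q^6\epsilon\ln(n/\epsilon))$. Otherwise this bound on the probability is trivial.

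Let $T$ be the largest number of sweeps containing a move in any execution. No clustering repeats, so an execution has at most $k^n\le n^n$ iterations. Under $\mathcal B$, the event $T\ge t$ implies $\Delta_{\min}\le4n^3/t$. Hence
$$\mathbb E[T\cdot\mathbf 1_{\mathcal B}]\le4n^3+\sum_{4n^3<t\le n^n}O\Big(\frac{Q^6n^3\ln(nt)}t\Big)=O\big(Q^6n^5\ln^2n\big).$$
Each sweep has at most $n$ iterations, and the failure of $\mathcal B$ contributes at most $1$ to the expectation. The expected number of iterations is therefore $O(n^{300}\ln^2n/\sigma^{18})$. ∎

## 5 Discussion

On the line, the existence of an exponentially long improving sequence does not mark an instance as unusual. Random instances have such sequences, and yet the cyclic rule solves them in expected polynomial time. An explanation of the method's speed must therefore take the pivot rule into account.

**The longest sequence.** For $d=1$, constant $\sigma$ and $n=k^2$, Theorem 1 and [10] place the expected length of the longest improving sequence between $2^{\Omega(\sqrt k)}$ and $k^{O(k)}$. We do not close this gap. The square root arises because every doubling uses $\Theta(W)$ shelves for its crews. Sharing these shelves between gadgets would improve the lower bound.

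**Other pivot rules.** Our long sequences ignore the core points, and they do not send a point to its best target. Theorem 3 shows that examining every point in turn rules such sequences out. We do not know whether always choosing the best target does so as well, when the order of the points is arbitrary. The published implementation [4] also has quick-transfer stages, which test only one target per point. Lemma 11 does not apply to those stages, so Theorem 3 does not cover them.

**Improving the polynomial bound.** We have made no attempt to optimize the degree in Theorem 3, most of which comes from the encoding in Lemma 12. Manthey and van Rhijn [10] ask whether, on the line, a local optimum can always be reached by polynomially many improving moves. Theorem 3 shows that with high probability this holds from every clustering of a perturbed instance. Their question for worst-case instances remains open.
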